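# ON THE NONEXISTENCE OF PROPER BAYES MINIMAX ESTIMATORS IN THREE AND FOUR DIMENSIONS FOR A CLASS OF NONNORMAL LOCATION FAMILIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that $X=\theta+Z$ is observed in $R^p$, $p\ge3$, where $Z$ has a known density $f$ with mean zero and covariance matrix $\Sigma$. The vector $\theta$ is to be estimated with loss $|d-\theta|_Q^2=(d-\theta)'Q(d-\theta)$, where $Q$ is positive definite. For normal $f$ with $\Sigma=Q=I$, Strawderman found proper Bayes minimax estimators when $p\ge5$ [14], and proved that there are no spherically symmetric ones when $p=3$ or $4$ [15]. Brown removed the symmetry assumption (see [6] and the closing remarks of [15]).

Later work has concentrated on constructing Bayes minimax estimators, for normal errors [10], [3], for scale mixtures of normals [12], [8], and for other spherical densities [13], [9]. We know of no corresponding nonexistence theorem for nonnormal errors. The proof in [15] uses two special properties of the normal law: $X$ attains the information bound, and a Bayes estimator differs from $X$ by the gradient of the logarithm of the marginal density.

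Our object is to prove nonexistence without normality, for arbitrary priors and arbitrary $Q$. We take $f$ to be positive and bounded, and assume *either* of the following conditions.

**(H1)** $f(z)=f_0(|z|)$ with $f_0$ nonincreasing, $E|Z|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$, and $f\le CF$, where $F(z)=\int_{|z|}^\infty tf_0(t)\,dt$.

**(H2)** $f$ is twice continuously differentiable, $f(z)e^{t|z|}$ is bounded for every $t$, and for some $c,C>0$,
$$\nabla^2\log f\ge -CI,\qquad -z'\nabla\log f(z)\ge c|\nabla\log f(z)|^2-C .$$

The first condition allows heavy tails, and its inequality $f\le CF$ goes back to Berger [2]. The second requires no symmetry. We *also* assume that the characteristic function $\hat f$ has, in a quantitative sense, no stationary points other than the origin and its own zeros.

**(H3)** For some $\beta\ge0$ and $0<\gamma\le1$, and all $\xi\neq0$,
$$|\hat f(\xi)|\le C(1+|\xi|)^\beta\big(|\nabla\hat f(\xi)|/|\xi|\big)^\gamma .$$

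Theorem 2 states that under these assumptions there is no proper Bayes minimax estimator for $p=3$ or $4$. It covers every bounded scale mixture of normals with a finite moment of order greater than two, and hence every multivariate $t$ density with finite variance. It also covers some skewed and some nonelliptical densities. The normal case gives back the nonexistence theorems of Strawderman and Brown.

The critical dimension for the inadmissibility of $X$ hardly depends on $f$ [5], so one might expect (H3) to be superfluous. It is not. Theorem 3 gives, in every dimension $p\ge3$, a smooth density satisfying (H2) for which a proper Bayes minimax estimator exists under sum of squared errors loss.

Section 2 recalls an example in higher dimensions which shows that our bounds cannot be improved in general. In Section 3 we bound the distance between a minimax estimator and $X$. Section 4 contains the nonexistence theorem, and Section 5 the example in which (H3) fails.

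Throughout, $q=p-2$, $B(y,t)$ is the Euclidean ball, and $B_t=B(0,t)$. We write $\varphi_s$ for the $N(0,s^2I)$ density and $zf$ for the function $z\mapsto zf(z)$. The positive constants $c,C$ may change from line to line.

## 2. Dimensions five and above

Let $Z$ be standard normal and $Q=I$. Following the construction of [14], let $\theta$ given $\lambda$ be $N(0,(\lambda^{-1}-1)I)$, and give $\lambda$ a density proportional to $\lambda^{p/2-3}$ on $(0,1)$. This prior is proper exactly when $p\ge5$. The marginal density of $X$ is proportional to
$$\int_0^1\lambda^{q-1}e^{-\lambda|x|^2/2}\,d\lambda\ \sim\ C|x|^{-2q}.\tag{1}$$
The Bayes estimator is $(1-\psi(|X|^2)/|X|^2)X$, where $\psi(t)=E(\chi^2_{2q}\mid\chi^2_{2q}\le t)$. Since $\psi$ increases to $2q$, it is minimax by Baranchik's theorem [1].

This prior has finite moments of all orders less than $p-4$. Thus the constant $4q^2$ in Theorem 1, the exponent $2q$ in (21), and the order $p-4$ in Theorem 2 are all best possible in the normal case.

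## 3. The distance of a minimax estimator from $X$

Each of (H1) and (H2) implies that, for some $0<\eta<1/2$,
$$0<f(z)\le C(1+|z|)^{-p-2-2\eta}.\tag{2}$$
In this section we use only (2) and $EZ=0$.

Put $r(x)=(x'(\Sigma Q\Sigma)^{-1}x)^{1/2}$ and $\rho_a=(a^2+r^2)^{1/2}$. Then
$$|\Sigma\nabla r|_Q=1,\qquad |x'\Sigma^{-1}y|\le r(x)|y|_Q.\tag{3}$$
In polar coordinates $x=r\omega$ we have $dx=\kappa r^{p-1}dr\,\mu(d\omega)$, where $\kappa$ is a constant and $\mu$ is a probability measure on $\{r=1\}$.

We first need an expansion similar to Theorem 2.2 of [13].

**LEMMA 1.** *Let $\nu=\rho_a^{-q}\rho_b^{-2-\eta}$, where $1\le a\le b$. Uniformly in $a$ and $b$,*
$$f*\nu\ge c\nu,\qquad f*\nu=\nu\,(1+O(\rho_a^{-\eta})),\qquad (zf)*\nu=-\Sigma\nabla\nu+O(\nu\rho_a^{-1-\eta}).$$

**PROOF.** Fix $x$ and let $R=\rho_a(x)$. We have $|\nabla^j\nu|\le C\nu\rho_a^{-j}$ for $j=1,2$. If $r(z)\le R/2$, then $\nu(x-z)$ is comparable to $\nu(x)$, which gives the first assertion. For such $z$,
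$$\nu(x-z)=\nu(x)-z'\nabla\nu(x)+O\big(\nu(x)(|z|/R)^{1+\eta}\big).$$
Integrate this against $f$ or $zf$ over $r(z)\le R/2$. By (2) the remainder contributes $O(\nu(x)R^{-1-\eta})$. The integrals of the first two terms may be extended to all $z$ with an error of the same order.

It remains to bound the integral of $(1+|z|)f(z)\nu(x-z)$ over $r(z)>R/2$. Where $\rho_a(x-z)\ge R$ we have $\nu(x-z)\le\nu(x)$, and the contribution is $O(\nu(x)R^{-1-2\eta})$. Elsewhere in this region,
$$\nu(x-z)\le\nu(x)\big(R/\rho_1(x-z)\big)^{p+\eta},\qquad (1+|z|)f(z)\le CR^{-p-1-2\eta}.$$
Since $\rho_1^{-p-\eta}$ is integrable, the contribution is $O(\nu(x)R^{-1-\eta})$. ∎

For $\nu$ as in the lemma, or a positive multiple of it, define
$$\mathcal I(\nu)=\int\frac{|(zf)*\nu|_Q^2}{f*\nu}\,dx.$$
The prior proportional to $\nu$ has Bayes risk $\operatorname{tr}Q\Sigma-\mathcal I(\nu)/\int\nu$. When $a=b=t$, we have $\int\nu=ct^{-\eta}$, and Lemma 1 gives $\mathcal I(\nu)\le Ct^{-2-\eta}$. Letting $t\to\infty$ recovers the familiar fact that $X$, with constant risk $\operatorname{tr}Q\Sigma$, is minimax.

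Now let $X+g(X)$ be any minimax estimator. Then
$$E_\theta|g(X)|_Q^2+2E_\theta(X-\theta)'Qg(X)\le0\quad\text{for all }\theta,\tag{4}$$
and in particular $E_\theta|g(X)|_Q^2\le4\operatorname{tr}Q\Sigma$. As in Blyth's method [4], we integrate (4) against $\nu$. The Schwarz inequality gives
$$\int|g|_Q^2\,(f*\nu)\,dx\le4\,\mathcal I(\nu).\tag{5}$$
With $a=b=t$ we have $f*\nu\ge ct^{-p-\eta}$ on $B_t$, so that
$$\int_{B_t}|g|^2dx\le Ct^{p-2},\qquad t\ge1.\tag{6}$$

Next take $\nu=T^{2+\eta}\rho_1^{-q}\rho_T^{-2-\eta}$ with $T\ge1$. By (3) and Lemma 1, the integrand of $\mathcal I(\nu)$ is at most
$$\nu\rho_1^{-2}\big(q^2+C\rho_1^{-\eta}+C\rho_1^2/\rho_T^2\big).$$
Since $\nu\le\rho_1^{-q}\min\{1,(T/r)^{2+\eta}\}$, it follows that $\mathcal I(\nu)\le\kappa q^2\log T+C$. On the other hand, for $1\le r\le T$,
$$f*\nu\ge r^{-q}\big(1-Cr^{-\eta}-Cr^2/T^2\big).$$
Summing (6) over dyadic shells shows that the integral of $|g|^2r^{-q}(r^{-\eta}+r^2/T^2)$ over $1\le r\le T$ is bounded in $T$. Substitution in (5) completes the proof of the next result.

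**THEOREM 1.** *Suppose that (2) holds and $X+g(X)$ is minimax. Then (6) holds, and for all $T\ge1$,*
$$\int_{1\le r\le T}|g|_Q^2\,r^{2-p}\,dx\le4\kappa q^2\log T+C.\tag{7}$$

This takes the place of the bias bound of [15]. The boundedness of the remainder in (7) is needed for $p=4$.

## 4. Nonexistence for $p=3$ and $p=4$

Assume (H3) and one of (H1), (H2). Let $G$ be a proper prior and let $m=f*G$. Since $m>0$ and $|z|^2f$ is bounded, every posterior has finite variance. The Bayes estimator is therefore, up to a null set, $x+g(x)$, where
$$gm=-(zf)*G.\tag{8}$$
We suppose throughout this section that it is minimax.

We shall construct a second marginal density $M$ whose logarithmic gradient is essentially $\Sigma^{-1}g\,m/M$. The main step is to show that, on average, $m/M$ hardly exceeds one. Theorem 1 will then limit the rate at which $M$ can decrease.

**LEMMA 2.** *There are a probability density $K$, with $0<K\le C(1+|z|)^{-p-2\eta}$, and a finite matrix-valued measure $h$, with total mass $\Sigma^{-1}$, such that*
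$$\nabla K=-h*(zf).\tag{9}$$
*The density $M=K*G$ satisfies $m\le CM$. Under (H1), $K$ is a multiple of $F$ and $h$ is concentrated at the origin. Under (H2), $K$ and $|h|$ have all exponential moments, $\log M$ is Lipschitz, and*
$$(|z|^2f)*G\le Cm.\tag{10}$$

**PROOF.** Under (H1) we have $\Sigma=vI$, $\int F=v$ and $\nabla F=-zf$. Thus $K=F/v$ has the required properties. This is the usual representation of Bayes estimators for spherical errors [13], [9].

Under (H2), define a matrix-valued measure $S$ by
$$\int\psi\,dS=\int_0^1E[ZZ'\psi(sZ)]\,ds .$$
This is a matrix form of the zero bias transformation [11]. Its total mass is $\Sigma$. Since $EZ=0$, it satisfies $\sum_j\partial_jS_{ij}=-z_if$ in the sense of distributions. Form the determinant and the adjugate of $S$ using convolution as multiplication. Then
$$\nabla\det S=-(\operatorname{adj}S)*(zf).$$
Let $Z^1,\dots,Z^p$ be independent copies of $Z$. Expanding the determinant and averaging over permutations of the copies, as in Andréief's identity, gives
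$$\int\psi\,d(\det S)=\frac1{p!}\int_{[0,1]^p}E\Big[\det(Z^1,\dots,Z^p)^2\,\psi\Big(\sum_is_iZ^i\Big)\Big]ds .$$
Hence $\det S$ is a positive measure, of mass $\det\Sigma$. Set
$$K=\frac{\varphi_1*\det S}{\det\Sigma},\qquad h=\frac{\varphi_1*\operatorname{adj}S}{\det\Sigma}.$$
Then (9) holds, and $K$, $\nabla K$ and $h$ decrease faster than every exponential.

We next show that $\log m$ is Lipschitz. Condition (H2) implies $|\nabla\log f|\le C(1+|z|)$, so we may differentiate (8) under the integral. Since $\nabla\log m(x)=E[\nabla\log f(Z)\mid X=x]$, Jensen's inequality gives
$$\operatorname{div}g+g'\nabla\log m=E[-p-Z'\nabla\log f(Z)\mid X=x]\ge c|\nabla\log m|^2-C.$$
Consequently $(c/2)|\nabla\log m|^2\le C(1+|g|^2)+\operatorname{div}g$. By (4), $\int_{B(y,2)}|g|^2\le C$ for all $y$. Integration against a smooth cutoff function now yields $\int_{B(y,1)}|\nabla\log m|^2\le C$ for all $y$.

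Mixtures of log-convex functions are log-convex. By (H2), therefore, $\Psi(x)=\log m(x)+C|x-y|^2/2$ is convex. Its gradient is monotone, so $|\nabla\Psi(x)|\ge|\nabla\Psi(y)|/2$ whenever $x-y$ makes an angle of at most $\pi/3$ with $\nabla\Psi(y)$. The integral bound thus implies $|\nabla\log m(y)|\le C$.

It follows that
$$G(B(x-z,1))\le Cm(x-z)\le Ce^{C|z|}m(x).$$
Summing over a lattice covering by unit balls, we obtain $|k|*G\le C_km$ for every bounded $k$ which decreases faster than every exponential. This gives (10), and also $|\nabla M|\le Cm$. By (10), there is a fixed $D$ such that at least half of $m(x)$ comes from $|x-\theta|\le D$. Since $f\le CK$ on $B_D$, we conclude that $m\le CM$ and $|\nabla\log M|\le C$. ∎

Write
$$U=\log M,\qquad \Lambda=m/M,\qquad u(T)=\int U(T\omega)\,\mu(d\omega).$$
The function $U$ is locally Lipschitz, and $\Lambda$ is bounded.

**LEMMA 3.** *For $t\ge1$ and $T\ge1$,*
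$$\int_{B_t}|\nabla U|^2dx\le Ct^{p-2},\tag{11}$$
$$\kappa\,(u(1)-u(T))\le\int_{1\le r\le T}\Lambda|g|_Q\,r^{1-p}dx+C.\tag{12}$$

**PROOF.** By (8) and (9),
$$\nabla U(x)=\int h(dz)\,(\Lambda g)(x-z)\,\frac{M(x-z)}{M(x)}.\tag{13}$$
Let $Y(x)=x\,r^{-p}$ for $1\le r\le T$, and $Y=0$ otherwise. Then $\kappa(u(T)-u(1))=\int Y'\nabla U$. Under (H1), formula (13) reads $\nabla U=\Sigma^{-1}\Lambda g$, and both assertions follow from (3) and (6).

Under (H2), the ratio in (13) is at most $e^{C|z|}$. Thus (6) and Minkowski's inequality give (11). Moreover,
$$\Big|\frac{M(x-z)}{M(x)}-1\Big|\le|z|e^{C|z|}\int_0^1|\nabla U(x-sz)|\,ds .$$
By (6), (11) and the Schwarz inequality, the difference $\mathcal E=\nabla U-h*(\Lambda g)$ satisfies $\int_{B_t}|\mathcal E|\le Ct^{p-2}$. Summation over dyadic shells gives $\int|Y||\mathcal E|\le C$.

It remains to replace $h*(\Lambda g)$ by $\Sigma^{-1}\Lambda g$. On the shell $t/2\le|x|\le3t$, the field $Y$ is bounded by $Ct^{1-p}$, and its total variation, including jumps, is at most $C$. For $t\ge1+2|z|$, therefore,
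$$\int_{t\le|x|\le2t}|Y(x+z)-Y(x)|^2dx\le C|z|t^{1-p}.$$
By (6), this last shell contributes at most $C(|z|/t)^{1/2}$ to $\int|Y(x+z)-Y(x)||g(x)|\,dx$. The ball $|x|\le1+2|z|$ contributes at most $C(1+|z|)^{p-1}$. Summing over dyadic shells and integrating against $|h|(dz)$, we find that
$$\int Y'\,(h*(\Lambda g))\,dx=\int \Lambda\,Y'\Sigma^{-1}g\,dx+O(1),$$
uniformly in $T$. Now (3) gives (12). ∎

The next lemma is the only place where (H3) is used. It is a local, quantitative argument in the spirit of Wiener's Tauberian theorem.

**LEMMA 4.** *There are $\tau>0$ and $\ell_0$ with the following property. If $\ell\ge\ell_0$, $y\in R^p$ and*
$$\int_{B(y,8\ell)}(|\nabla U|^2+|g|^2)\,dx\le\ell^{-2},\tag{14}$$
*then $\int_{B(y,\ell)}(\Lambda-1)_+^2dx\le C\ell^{p-\tau}$.*

**PROOF.** Translate so that $y=0$. Multiply $G$ by a constant so that $U$ has mean zero on $B_{8\ell}$. This does not affect $g$, $\Lambda$, $\nabla U$ or the inequalities of Lemma 2. By Poincaré's inequality,
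$$\int_{B_{8\ell}}U^2dx\le C.\tag{15}$$

*Step 1.* We claim that for $x\in B_{6\ell}$,
$$m(x)+G(B(x,1))\le C,\qquad\int_{|x-\theta|\ge\ell}|x-\theta|f(x-\theta)\,dG(\theta)\le C/\ell .\tag{16}$$
Since $G(B(x,1))\le Cm(x)\le CM(x)$, the first inequality follows once $M\le C$ on $B_{7\ell}$. Under (H2) that bound follows from (15), because $U$ is Lipschitz. The second inequality then follows from (10).

Under (H1), let $e$ range over the $2p$ signed coordinate vectors, and put $D_e=B(e,1/(2\sqrt p))$. For each $z$ choose $e$ with $e'z\ge|z|/\sqrt p$. If $|z|\ge4\sqrt p$, then $|z-w|\le|z|$ for all $w\in D_e$. Since $F$ is positive, bounded and radially nonincreasing, we have $F(z)\le CF(z-w)$ for all $w\in D_e$, whatever the size of $z$. Hence, for $x\in B_{7\ell}$,
$$M(x)\le C\sum_e\inf_{w\in D_e}M(x-w)\le C,$$
where the last step uses (15).

For $|z|\ge\ell$, the ball $B(z,\ell)$ contains a ball of radius $\ell/4$ whose points have norm at most $|z|-\ell/2$. On this smaller ball $F\ge\ell|z|f(z)/4$. Thus $|z|f(z)$ is at most $C/\ell$ times the average of $F$ over $B(z,\ell)$. The integral in (16) is accordingly at most $C/\ell$ times the average of $M$ over $B(x,\ell)$. This proves (16).

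*Step 2.* Let $0\le\chi\le1$ have Lipschitz constant $1/\ell$, equal one on $B_{2\ell}$, and vanish outside $B_{3\ell}$. Put
$$G_0=\chi G,\quad m_0=f*G_0,\quad M_0=K*G_0,\quad n_0=(zf)*G_0,\quad L=\ell^{p/2}.$$
Let $G_1$ be the restriction of $G$ to $B_{4\ell}$. By (16), whenever $|k|\le C(1+|z|)^{-p-2\eta}$,
$$\||k|*G_1\|_\infty\le C,\qquad\||k|*G_1\|_1\le CL^2,\qquad\||k|*G_1\|_2\le CL.\tag{17}$$
In particular, $m_0$ and $M_0$ obey these bounds. By (8),
$$n_0(x)+\chi(x)g(x)m(x)=\int(\chi(\theta)-\chi(x))(x-\theta)f(x-\theta)\,dG(\theta).$$
The part of the integral over $B_{4\ell}$ has norm at most $\ell^{-1}(|z|^2f)*G_1$. The remaining part vanishes unless $x\in B_{3\ell}$, and is then at most $C/\ell$ by (16). Also $\|\chi gm\|_2\le C/\ell$ by (14) and (16). Using (17), and then (9), we obtain
$$\|n_0\|_2\le CL/\ell,\qquad\|\nabla M_0\|_2\le CL/\ell.\tag{18}$$

*Step 3.* Let $s=\ell^{-\gamma/(\beta+p+2)}$, which is small when $\ell_0$ is large. We estimate $\|m_0-M_0\|_2$ by Plancherel's theorem. Each norm of a Fourier transform below is taken over the indicated set.

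On $|\xi|\le s$ we have $|\hat f-\hat K|\le Cs^\eta$ and $|\hat K|\ge1/2$. Hence
$$\|\hat m_0-\hat M_0\|_2\le Cs^\eta\|M_0\|_2\le Cs^\eta L.$$
On $|\xi|\ge s$, (18) gives $\|\hat M_0\|_2\le CL/(s\ell)\le CsL$.

On $s\le|\xi|\le1/s$, condition (H3) gives
$$|\hat m_0|\le Cs^{-\beta-1}|\hat n_0|^\gamma|\hat G_0|^{1-\gamma}.$$
On this set $\|\hat G_0\|_2\le C\|\varphi_s*G_0\|_2\le Cs^{-p}L$, by (17) and the inequality $\varphi_s\le s^{-p}\varphi_1$. Hölder's inequality and (18) yield
$$\|\hat m_0\|_2\le Cs^{-\beta-1-p}\ell^{-\gamma}L=CsL.$$

Finally, $f$ has bounded variation. Under (H2), $\nabla f$ is integrable. Under (H1), $f$ is bounded, and its superlevel sets are balls, each with perimeter at most $C(1+\text{volume})$. Thus $\|m_0-\varphi_s*m_0\|_1\le CsL^2$. Since $m_0$ is bounded, on $|\xi|\ge1/s$ we have
$$\|\hat m_0\|_2\le C\|m_0-\varphi_s*m_0\|_2\le Cs^{1/2}L.$$
Together these estimates give $\|m_0-M_0\|_2\le Cs^\eta L$.

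*Step 4.* On $B_\ell$ we have $M\ge M_0$ and, by (16), $m\le m_0+C\ell^{-2}$. At points of $B_\ell$ where $U\ge-1$, therefore,
$$(\Lambda-1)_+\le C|m_0-M_0|+C\ell^{-2}.$$
By (15) the rest of $B_\ell$ has measure at most $C$, and $\Lambda$ is bounded there. The lemma follows with $\tau=2\eta\gamma/(\beta+p+2)$. ∎

We now combine these estimates. Given a large $t$, put $\ell=t^{1/(p+2)}$ and choose a maximal $\ell$-separated set of points $y$ in $B_t$. There are at most $C(t/\ell)^p$ such points. The balls $B(y,\ell)$ cover $B_t$, and the balls $B(y,8\ell)$ have bounded overlap.

By (6) and (11), condition (14) fails for at most $C\ell^2t^{p-2}$ of the points. The corresponding balls have total volume at most $Ct^{p-1}$. Applying Lemma 4 to the others, we obtain, with $\tau'=\tau/(p+2)$,
$$\int_{B_t}(\Lambda-1)_+^2dx\le Ct^{p-\tau'},\qquad t\ge1.\tag{19}$$
By (6) and (19), the shell $t\le r\le2t$ contributes at most $Ct^{-\tau'/2}$ to $\int(\Lambda-1)_+|g|_Qr^{1-p}dx$. These contributions are summable over dyadic $t$. We may therefore replace $\Lambda$ by one in (12), at the cost of a constant. The Schwarz inequality and (7) then give
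$$\kappa\,(u(1)-u(T))\le(\kappa\log T)^{1/2}(4\kappa q^2\log T+C)^{1/2}+C\le2\kappa q\log T+C.\tag{20}$$
As in [15], we finish with Jensen's inequality:
$$\int M(T\omega)\,\mu(d\omega)\ge e^{u(T)}\ge cT^{-2(p-2)},\qquad T\ge1.\tag{21}$$

Since $M$ is a probability density, (21) forces $\int_1^\infty T^{3-p}dT<\infty$, that is, $p\ge5$. It also shows that $\int|x|^{p-4}M(x)\,dx=\infty$. The kernel $K$ has a finite moment of order $p-4$ under (H2). Under (H1) that moment is a constant multiple of $E|Z|^{p-2}$. As $M=K*G$, we have proved the main theorem.

**THEOREM 2.** *Let $p\ge3$ and let $Q$ be positive definite. Let $f$ be a positive, bounded density with mean zero which satisfies (H3) and one of (H1), (H2).*

*(i) If $p=3$ or $4$, no proper Bayes estimator of $\theta$ is minimax.*

*(ii) If $p\ge5$ and $E|Z|^{p-2}<\infty$, every proper prior $G$ with a minimax Bayes estimator has $\int|\theta|^{p-4}dG(\theta)=\infty$.*

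**COROLLARY.** *Let $p=3$ or $4$, and let $Z_0$ be standard normal and independent of $V$ and $Z_1$ below. In each of the following cases there is no proper Bayes minimax estimator, whatever the positive definite matrix $Q$.*

*(a) $Z=V^{1/2}Z_0$, where $V$ is a positive scalar with $EV^{-p/2}<\infty$ and $EV^{1+\varepsilon}<\infty$ for some $\varepsilon>0$. This includes the multivariate $t$ law with more than two degrees of freedom.*

*(b) $Z=V^{1/2}Z_0$, where $V$ is a random symmetric matrix whose eigenvalues lie in a fixed compact subset of $(0,\infty)$.*

*(c) $Z=Z_0+Z_1$, where $Z_1$ is bounded, $EZ_1=0$, $P(Z_1\ne0)\le1/4$ and $E|Z_1|^2\le1/4$.*

**PROOF.** In (a), $F(z)/f(z)=E(V\mid Z=z)$. This is positive at the origin and, by the monotone likelihood ratio property, nondecreasing in $|z|$. Thus (H1) holds. The Schwarz inequality gives $\hat f(\xi)^2\le E(V^{-1})\,|\nabla\hat f(\xi)|/|\xi|$, which is (H3).

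In (b) and (c), $f$ decreases faster than every exponential. The lower bound on $\nabla^2\log f$ holds because mixtures of log-convex functions are log-convex. The gradient $\nabla\log f(z)$ equals $-E(V^{-1}\mid Z=z)z$ in (b) and $-z+O(1)$ in (c), so (H2) holds.

In (b), (H3) follows from $-\xi'\nabla\hat f\ge c|\xi|^2\hat f$. In (c), the characteristic function $\psi$ of $Z_1$ satisfies $|\psi|\ge1/2$ and $|\nabla\psi|\le|\xi|/4$, whence $|\nabla\hat f|\ge|\xi||\hat f|/2$. ∎

## 5. Location families with proper Bayes minimax estimators in three and four dimensions

When $\hat f$ has stationary points, a prior can oscillate at the corresponding frequencies without making $g$ large. We use this to construct an example. The risk is expanded by Taylor's formula, as in Brown [7], but with the oscillation treated as a separate variable, as in the method of multiple scales.

Let $p\ge3$ and $Q=I$, and fix any $\lambda>p$. For functions on the circle $R/2\pi\mathbb Z$, write $\langle\cdot\rangle$ for the average, and normalize convolution accordingly. The number $d>0$ will be chosen small, depending only on $p$ and $\lambda$. Take a smooth $w\ge0$ on the circle, supported in $[-d,d]$, with $\langle w\rangle=1$. Put
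$$b=\tfrac12(1+w),\qquad k(j)=\int_0^\infty e^{-v}b(j+sv)\,dv .$$
As $s\to\infty$, $k\to1$ uniformly. We can therefore fix $s$ so that
$$\langle b\rangle=\langle k\rangle=1,\qquad sk'=k-b,\qquad|k-1|\le d.\tag{22}$$

**LEMMA 5.** *If $d$ is small enough, there are $N>0$ and a smooth positive density $f$, equal to $\frac12\varphi_{\sqrt2}$ outside the unit ball, with the following property. If $J=Ne_1'Z$ modulo $2\pi$, then for every bounded measurable $\psi$ on the circle,*
$$E\psi(J)=\langle b\psi\rangle,\qquad E[Z\psi(J)]=0,\qquad E[ZZ'\psi(J)]=\langle k\psi\rangle I.\tag{23}$$

**PROOF.** For a Schwartz function $\phi$, let
$$I_j\phi=\frac{2\pi}N\sum_{i\in\mathbb Z}\int\phi\Big(\frac{j+2\pi i}N,z_2,\dots,z_p\Big)\,dz_2\cdots dz_p .$$
This is smooth and periodic in $j$, and its average is $\int\phi$. For fixed $\phi$ it tends uniformly to $\int\phi$ as $N\to\infty$. It suffices to arrange that
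$$I_jf=b(j),\qquad I_j(zf)=0,\qquad I_j(zz'f)=k(j)I.\tag{24}$$

Fix a smooth probability density $\zeta$ supported in the unit ball, and let $\zeta_\sigma(z)=\sigma^{-p}\zeta(z/\sigma)$ for $\sigma\le1$. With $n$ a multi-index, set
$$f(z)=\tfrac12\varphi_{\sqrt2}(z)+\tfrac12w(Nz_1)\zeta_\sigma(z)+\zeta(z)\sum_{|n|\le2}c_n(Nz_1)z^n .$$
Choose $\sigma$ small and then $N$ large. By (22), the first two terms satisfy (24) with an error of at most $2d$ in each entry.

For each $j$, (24) is a linear system for the numbers $c_n(j)$. Its matrix $(I_j(\zeta z^{n+n'}))$ is uniformly close to the fixed invertible Gram matrix $(\int\zeta z^{n+n'})$. The solution is therefore smooth in $j$, and $|c_n|\le Cd$, where $C$ depends only on $p$ and $\zeta$. For small $d$ the resulting $f$ is positive. ∎

This density has mean zero and covariance $I$, and it satisfies (H2). It violates (H3), since (23) gives $\nabla\hat f(Ne_1)=0$ and $\hat f(Ne_1)\ne0$.

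Put $\alpha=2\lambda-q$ and $D=q-\lambda$, so that $\alpha+D=\lambda$ and $\alpha+2D=q$. Let $\rho(x)=(a^2+|x|^2)^{1/2}$, where $a$ will be large, and define
$$\Pi(x,j)=\rho(x)^{-\lambda}\,w(j+\alpha s\log\rho(x)).$$
We take the prior density proportional to $\Pi(\theta,N\theta_1)$, which is integrable. By (8), its Bayes estimator is $x+\Gamma(x,Nx_1)$, where
$$\Gamma(x,j)=\frac{-E[Z\,\Pi(x-Z,j-J)]}{E\,\Pi(x-Z,j-J)}.\tag{25}$$

Write $O_*(\rho^{-n})$ for a function whose $x$-derivatives of each order $i\ge0$ are $O(\rho^{-n-i})$, uniformly in $j$ and in large $a$. Thus $\Pi=O_*(\rho^{-\lambda})$. We have $\rho(x)/\rho(x-z)\le1+|z|$, and $Z$ has all moments. Taylor expansions in the first argument may therefore be integrated, together with their remainders and derivatives.

Let $\vartheta=j+\alpha s\log\rho$. By (23), the denominator and numerator of (25) are respectively
$$\rho^{-\lambda}(b*w)(\vartheta)+O_*(\rho^{-\lambda-1}),\qquad\nabla_x\big[\rho^{-\lambda}(k*w)(\vartheta)\big]+O_*(\rho^{-\lambda-2}).$$
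Since $b*w\ge1/2$ and $sk'=k-b$, division gives
$$\Gamma=-A(\vartheta)\frac x{\rho^2}+O_*(\rho^{-2}),\qquad A=\alpha+DW,\qquad W=\frac{k*w}{b*w}.\tag{26}$$

Let $\Delta(\theta)$ be the risk of the Bayes estimator minus $p$. Take $j=N\theta_1$, and evaluate $\rho$ and $\vartheta$ at $\theta$. A second use of Taylor's formula and (23) gives
$$\begin{aligned}\Delta(\theta)&=E|\Gamma(\theta+Z,j+J)|^2+2E[Z'\Gamma(\theta+Z,j+J)]\\&=\big\langle b\,|\Gamma(\theta,j+\cdot)|^2+2k\operatorname{div}_x\Gamma(\theta,j+\cdot)\big\rangle+O(\rho^{-3}).\end{aligned}$$
Put $t=|\theta|^2/\rho^2\in[0,1]$. In the averages below, $A$ and $W$ are evaluated at $\vartheta+\cdot$. By (26),
$$\rho^2\Delta=t\langle bA^2\rangle-2(p-2t)\langle kA\rangle-2\alpha st\langle kA'\rangle+O(1/a).$$
Integration by parts on the circle gives $-s\langle kA'\rangle=\langle(k-b)A\rangle$. Hence
$$\rho^2\Delta=t\big(D^2\langle bW^2\rangle-\alpha^2\big)+2\big((\alpha+2)t-p\big)\langle kA\rangle+O(1/a).\tag{27}$$

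Now $|k*w-1|\le d$, and $b*w\ge1/2$ with equality outside $[-2d,2d]$. Thus $0<W\le2+2d$ everywhere, and $|W-2|\le2d$ outside that arc. Uniformly in $\vartheta$,
$$\langle bW^2\rangle\le4+O(d),\qquad\langle kA\rangle=q+O(d),$$
with constants depending only on $p$ and $\lambda$. Since $4D^2-\alpha^2=q(q-2\alpha)$, (27) yields
$$\rho^2\Delta\le q\big((p+2)t-2p\big)+O(d)+O(1/a)\le-q^2+O(d)+O(1/a).$$
We choose $d$ small, then construct $f$, and finally choose $a$ large. Then $\Delta(\theta)<0$ for every $\theta$. The minimax risk is $p$ by Section 3, so we have proved the following.

**THEOREM 3.** *Let $p\ge3$, $Q=I$ and $\lambda>p$. There is a smooth positive density $f$, with mean zero and covariance $I$, which satisfies (H2) and is proportional to a normal density outside the unit ball, and for which a proper Bayes minimax estimator exists. The prior can be taken to have a density bounded by $C(1+|\theta|)^{-\lambda}$.*

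Taking $\lambda$ large shows that both parts of Theorem 2 become false if (H3) is omitted.

## 6. Remarks

The estimator of Section 5 obeys Theorem 1. Far from the origin, its shrinkage is close to $q/|x|$ on most of the space. It is of the order of $2\lambda/|x|$ on thin layers which carry about half of the marginal probability. Theorem 1 controls averages with respect to Lebesgue measure, while the decay of the prior is governed by averages with respect to $m$. Lemma 4 rules out this discrepancy under (H3).

We do not claim that (H3) is necessary for nonexistence in each individual family. The density of Theorem 3 is not spherically symmetric, and we do not know whether a positive spherical density can behave in the same way.

Theorem 2 does not cover unbounded densities, or nonelliptical densities with exponential or heavier tails, such as those with independent $t$ coordinates. It also takes $f$ to be completely known.
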